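# Sharp Warm-Start Thresholds for Incentivized Exploration via Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much warm-up data makes filtered posterior sampling Bayesian incentive-compatible. We strengthen the general guarantee of Kalvit, Slivkins and Gur (2024) in all three of its scenarios, with no new assumptions. The probability of the rarest message is replaced by a local quantity, and the cost of adaptive data becomes additive and independent of the horizon. The resulting threshold for bandit feedback is optimal in the worst case. For log-concave priors with Gaussian or Bernoulli rewards, adaptivity costs nothing, and the dependence on the incentive slack $\varepsilon$ improves from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. For $d$-dimensional linear bandits with such rewards, a uniform prior and $\alpha$-separated arms, the required spectral diversity falls from $d^4\alpha^{-2}\log T\log(1/\alpha)$ to $d^2\alpha^{-2}$, which we show is sharp.

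## 1. Introduction

A platform recommends actions to a stream of users and learns from the outcomes. It benefits when users try actions that currently look inferior, but each user cares only about her own reward. Incentivized exploration asks how the platform can use its private knowledge of past outcomes to make its recommendations worth following.

Posterior sampling gives a general answer. Kalvit, Slivkins and Gur (2024), henceforth KSG, show that it is Bayesian incentive-compatible (BIC) once its warm-up data is diverse enough. Their result allows private types, informative messages and correlated priors. Warm-up data must be bought or gathered by a slower mechanism, so the required amount is the main cost of incentives. Three features of the known threshold make this cost large.

- **Rare messages.** The threshold grows with $\log(1/\delta_0)$, where $\delta_0$ is the prior probability of the rarest message. This logarithm is often at least the dimension $d$.
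- **Adaptive data.** Incentive-compatible data collection is typically adaptive. Adaptivity multiplies the threshold by $d\log T$, where $T$ is the horizon.
- **Small margins.** The threshold grows as $\varepsilon^{-2}$ in the permitted slack $\varepsilon$, which itself often shrinks with $d$.

**Main contributions.** We improve the threshold in each respect. The table lists sufficient values of the spectral diversity $\lambda$, with noise and norm parameters suppressed. Here $T_0$ is the length of the warm-up and $\mathfrak s$ is the sparsity of the features.

| Warm-up data | KSG, Theorem 1 | This paper |
|---|---|---|
| Non-adaptive | $\varepsilon^{-2}\log\frac2{\delta_0}$ | $\varepsilon^{-2}(1+H_\varepsilon)$ |
| Adaptive | $\varepsilon^{-2}\,d\log T\cdot\log\frac2{\delta_0}$ | $\varepsilon^{-2}\big(H_\varepsilon+d\log(1+\frac{T_0}{d\lambda})\big)$ |
| Semi-bandit | $\varepsilon^{-2}\,\mathfrak s\log\frac2{\delta_0}$ | $\varepsilon^{-2}(1+H_\varepsilon)$ |
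| Adaptive, log-concave model | as in the second row | $\varepsilon^{-1}h$ |

The *local surprisal* $H_\varepsilon$ compares the set of models that produce a message with its own neighborhood. It never exceeds $\log(1/\delta_0)$, and it can be constant when $\delta_0$ is exponentially small. The quantity $h$ is the boundary-to-mass ratio of the same set. The first three rows are Theorem 1, and the last is Theorem 2.

**Additional results.** Theorem 3 shows that for general priors, both the rarity term and the adaptivity term are necessary, including the logarithm in the latter. Theorem 4 shows that our threshold $d^2/\alpha^2$ for linear bandits is optimal. We also improve KSG's bounds for private types, rankings and combinatorial semi-bandits.

**Organization of the paper.** §2 sets up the model. §3 states the main guarantees and applies them to linear bandits. §4 gives further corollaries, and §5 gives the lower bounds. Proofs are in the appendices.

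### 1.1. Related work

The study of incentivized exploration begins with Kremer et al. (2014) and Che and Hörner (2018). Mansour et al. (2020) give general BIC bandit algorithms. The closest results to ours concern posterior sampling after a warm start.

- Sellke and Slivkins (2023) treat independent arms, and Hu et al. (2022) treat semi-bandits with independent atoms. From the former we take the device of comparing both the true and the sampled model with a frequentist estimator.
- Sellke (2023, Theorem 3.5) treats linear bandits with a uniform prior on a convex body. His threshold is of order $d^4$, up to logarithms. We reuse his geometric bound on the prior gaps.
- KSG introduce the model, the algorithm and the form of the guarantee studied here.
- Schiffer and Sellke (2025) collect spectrally diverse data in a BIC way, and rely on Sellke's theorem for the subsequent stage.

Ramalingam et al. (2026) obtain approximate incentive guarantees without a common prior, in a different model where agents are unsure of their arrival times.

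The cost of adaptivity in regression is studied by Lai and Wei (1982), Khamaru et al. (2021) and Lattimore (2023). The last shows, in continuous time, that the confidence bounds of Abbasi-Yadkori et al. (2011) cannot be improved. Theorem 3 borrows from this literature the idea of steering one covariate by running estimates of other parameters. We implement it in discrete time, using the classical equivalence between Pólya urns and Beta mixtures.

Theorem 1 uses van Handel's (2025) strengthening of Talagrand's comparison theorem. It also tilts the prior in the spirit of localized PAC-Bayes bounds (Catoni 2007). The covariance bound behind Theorem 2 is a form of the asymmetric Brascamp–Lieb inequality (Carlen et al. 2013). Woodroofe (1989) earlier used prior averaging to obtain asymptotic expansions under adaptive designs.

## 2. Model: Incentivized Exploration

**Game protocol.** We work in the model of KSG. An unknown model $u^*\in\mathcal U\subset\mathbb R^d$ is drawn from a public prior $\mathcal P_0$ with finite mean. A type $x=(x_1,\dots,x_K)$ lists one feature vector per arm, with Euclidean norm $\|x_i\|\le C_{\mathcal X}$. The sequence of types is fixed in advance.

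In round $t\le T$, the principal sees the public part $\mathtt{pub}(x)$ of the agent's type and sends a message $M_t$ from a finite set. An announced menu turns it into a recommended arm $\mathtt{menu}(x,M_t)$. The agent picks an arm, with feature vector $a_t$, and receives
$$y_t=a_t\cdot(u^*+\xi_t).$$
The history $\mathcal F_t$ records the chosen feature vectors and the feedback. Arm choices depend on $u^*$ only through the history. Conditionally on $u^*$, $\mathcal F_{t-1}$ and $a_t$, the noise satisfies $\mathbb E\,e^{w\cdot\xi_t}\le e^{R^2\|w\|^2/2}$ for all $w$.

Under *bandit feedback* the principal sees $y_t$. Under *semi-bandit feedback* the features lie in $\{0,1\}^d$, and she sees $u_j^*+\xi_{t,j}$ for each coordinate ("atom") $j$ in the support of $a_t$.

**Spectral diversity.** The first $T_0$ rounds are a warm-up, exempt from incentive constraints. It is *non-adaptive* if its arms are chosen before round 1. We say it *has diversity $\lambda$*, for a deterministic $\lambda>0$, if
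$$V:=\sum_{s\le T_0}a_sa_s^\top\succeq\lambda I\qquad\text{almost surely.}$$
Under semi-bandit feedback we ask only that each atom be observed at least $\lambda$ times, which is weaker.

**Bayesian incentive-compatibility.** A policy is *$\gamma$-BIC* if, for every round $t>T_0$ with type $x$ and every message $m$ of positive probability,
$$\mathbb E[(x_i-x_j)\cdot u^*\mid M_t=m]\ge\gamma\qquad\text{for }i=\mathtt{menu}(x,m)\text{ and all }j\ne i.$$
BIC means $0$-BIC. Agents do not see the warm-up data, so the expectation averages over it. (KSG's definition displays a conditioning on this data, but their proof bounds the average written here.) Like theirs, our upper bounds hold whether or not earlier agents complied.

**Other preliminaries.** We write $\mathbb E_0$ for expectation under the prior, $\mathbb B$ for the closed unit ball, and $G$ for an independent standard Gaussian vector. The symbol $\gtrsim$ hides a sufficiently large absolute constant.

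## 3. Filtered Posterior Sampling: Main Results and Corollaries

**The algorithm.** In each round $t>T_0$, filtered posterior sampling draws $u_t$ from the posterior given $\mathcal F_{t-1}$. It then sends $M_t=\mathcal Q(\mathtt{pub}(x),u_t)$, where $\mathcal Q$ is a fixed *semantic map*. When $\mathcal Q$ returns the best arm, this is Thompson Sampling.

**Primitives.** The *cell* of a type $x$ and message $m$ is $S_{x,m}=\{u:\mathcal Q(\mathtt{pub}(x),u)=m\}$. Cells of probability zero are ignored. Following KSG, let
$$\delta_0=\inf_{x,m}\mathcal P_0(S_{x,m}),\qquad \Delta_{i,j}(x,m)=\mathbb E_0[(x_i-x_j)\cdot u^*\mid u^*\in S_{x,m}],$$
$$g(\varepsilon)=\inf_{x,m}\ \min_{j\ne i}\big(\Delta_{i,j}(x,m)-\varepsilon\|x_i-x_j\|\big),\qquad i=\mathtt{menu}(x,m).$$
They write $\varepsilon/4$ where we write $\varepsilon$, which affects only constants.

Define the *drift* of a cell by $\beta_t(S)=\mathbb E[u_t-u^*\mid u_t\in S]$. Since $u_t$ has law $\mathcal P_0$,
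$$\mathbb E[(x_i-x_j)\cdot u^*\mid M_t=m]=\Delta_{i,j}(x,m)-(x_i-x_j)\cdot\beta_t(S_{x,m}).\tag{1}$$
So the algorithm is $g(\varepsilon)$-BIC whenever all drifts have norm at most $\varepsilon$.

We bound the drift through two further primitives. For a convex Lipschitz function $\phi:\mathbb R^d\to\mathbb R$, let
$$J(\phi)=\log\frac{\mathbb E_0\,e^{-\phi(u^*)}}{\mathcal P_0(S)}+\mathbb E[\phi(u^*+\varepsilon G)\mid u^*\in S]+\varepsilon\,\mathrm{Lip}(\phi).$$
The *local surprisal* and the *boundary ratio* of $S$ are
$$H_\varepsilon(S)=\inf_\phi J(\phi),\qquad h(S)=\liminf_{r\downarrow0}\frac{\mathcal P_0\big((S+r\mathbb B)\setminus S\big)}{r\,\mathcal P_0(S)}.$$
Let $H_\varepsilon$ and $h$ be their suprema over cells. The weight $e^{-\phi}$ discounts prior mass far from $S$, and the other two terms of $J$ are the price of doing so. Taking $\phi=0$ gives
$$H_\varepsilon\le\log(1/\delta_0).\tag{2}$$

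**Theorem 1 (General guarantee).** *Fix $\varepsilon>0$. Let the warm-up have diversity*
$$\lambda\gtrsim\frac{D}{\varepsilon^2}\,(1+H_\varepsilon+\Gamma)$$
*in one of the following scenarios.*

1. *It is non-adaptive with bandit feedback, $D=C_{\mathcal X}^2R^2$ and $\Gamma=0$.*
2. *It has bandit feedback, $D=C_{\mathcal X}^2R^2$ and $\Gamma=\frac d2\log\big(1+\frac{C_{\mathcal X}^2T_0}{d\lambda}\big)$.*
3. *It has semi-bandit feedback, $D=R^2$ and $\Gamma=0$.*

*Then every drift has norm at most $\varepsilon$, and filtered posterior sampling is $g(\varepsilon)$-BIC.*

**Remark 3.1.** KSG require $\lambda\gtrsim D'\varepsilon^{-2}\log(2/\delta_0)$. In the three scenarios, $D'$ equals
$$C_{\mathcal X}^2R^2,\qquad d(RC_{\mathcal X}+C_{\mathcal U})^2\log(C_{\mathcal X}^2T+3),\qquad \mathfrak sR^2,$$
where $C_{\mathcal U}=\sup_{u\in\mathcal U}\|u\|$. By (2), Theorem 1 implies their theorem. (In scenario 2, the claim is trivial if $\varepsilon\ge2C_{\mathcal U}$. Otherwise their condition forces $\lambda\ge1$, which bounds $\Gamma$.) If the warm-up is efficient, meaning $C_{\mathcal X}^2T_0=O(d\lambda)$, then $\Gamma=O(d)$.

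More is true for the standard reward models.

**Assumption 1 (Log-concavity).** Feedback is bandit, and the following hold for some $\kappa\in\mathbb R$ and $\sigma>0$. Concave functions may take the value $-\infty$.

- (a) The prior has a density $f$ such that $\log f(u)-\kappa\|u\|^2/2$ is concave.
- (b) Given $u^*$, the history and $a_t=a$, the reward has a density or mass function $p_a(y\mid a\cdot u^*)$, and $\mu\mapsto\log p_a(y\mid\mu)+\mu^2/(2\sigma^2)$ is concave.

Part (a) holds with $\kappa=0$ for every log-concave density. It holds with some finite $\kappa$ for every positive $C^2$ density on a convex body. Part (b) holds for Gaussian rewards of variance at most $\sigma^2$, for $\{0,1\}$ rewards with $\sigma=1$, and for $\pm1$ rewards with $\sigma=2$.

**Theorem 2 (Isoperimetric guarantee).** *Under Assumption 1, let the warm-up be arbitrary, with diversity $\lambda>\kappa\sigma^2$. Put $\tau^{-2}=\lambda/\sigma^2-\kappa$. Then for every cell $S$ and every $t>T_0$,*
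$$\|\beta_t(S)\|\le\min\Big\{\tau^2h(S),\ \tau\sqrt{2\log(1/\mathcal P_0(S))}\Big\}.$$
*In particular, filtered posterior sampling is $g(\varepsilon)$-BIC if*
$$\lambda\ge\sigma^2\Big(\kappa+\min\Big\{\frac h\varepsilon,\ \frac{2\log(1/\delta_0)}{\varepsilon^2}\Big\}\Big).$$

### 3.1. Linear bandits with public types

The next lemma evaluates our primitives for convex cells. Note that $\mathcal P_0(S)$ does not appear in the bounds.

**Lemma 1 (Convex cells).** *Let $\mathcal P_0$ be uniform on $\mathcal U$. Let $S\subset\mathcal U$ be a convex body, possibly with part of its boundary removed, that contains a ball of radius $\rho$. Then*
$$h(S)\le d/\rho,\qquad H_\varepsilon(S)\le(1+\varepsilon d/\rho)^2.$$
*If $b\cdot u\ge0$ on $S$, then also $\mathbb E_0[b\cdot u^*\mid u^*\in S]\ge\rho\|b\|/d$.*

**Corollary 1 (Linear bandits).** *Let the prior be uniform on a convex body with $r\mathbb B\subset\mathcal U\subset\mathbb B$. Let each type be public and consist of unit vectors at pairwise distance at least $\alpha$. With bandit feedback, Thompson Sampling is $\frac{r\alpha^2}{8d}$-BIC in each of these cases.*

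1. *The warm-up is non-adaptive and $\lambda\gtrsim R^2d^2/(r\alpha)^2$.*
2. *Assumption 1(b) holds and $\lambda\ge32\sigma^2d^2/(r\alpha)^2$.*
3. *$\lambda\gtrsim R^2d^3\log\big(1+\frac{T_0}{d\lambda}\big)/(r\alpha)^2$.*

**Remark 3.2.** Take $r=1$ and constant noise. The previous bound in case 1 is $d^3\alpha^{-2}\log(8/\alpha)$. In cases 2 and 3 it is $d^4\alpha^{-2}\log T\log(8/\alpha)$ (Sellke 2023, Theorem 3.5; KSG, §4.3).

## 4. Filtered Posterior Sampling: Additional Corollaries

### 4.1. Private agent types

Let the prior be uniform on $\mathbb B$, with $C_{\mathcal X}=1$, and fix $\varepsilon\in(0,1]$. The messages form a maximal $\varepsilon$-separated subset of $\mathbb B$. The semantic map returns the nearest message, and $\mathtt{menu}(x,m)$ maximizes $x_i\cdot m$.

**Corollary 2.** *Under Assumption 1(b), any warm-up with diversity $\lambda\ge4\sigma^2d/\varepsilon^2$ makes filtered posterior sampling $(-4\varepsilon)$-BIC.*

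For adaptive data, KSG's theorem gives a threshold of order $d^2\varepsilon^{-2}\log T\log(2/\varepsilon)$.

### 4.2. Rankings and sleeping bandits

Let the prior be uniform on $[0,1]^K$. Arm $i$ has feature vector $e_i$ if it is available to the agent and $0$ otherwise. At least one arm is available. The message ranks the coordinates of $u_t$, and the menu selects the highest-ranked available arm.

**Corollary 3.** *Under Assumption 1(b), if the warm-up contains at least $8\sigma^2K(K+1)$ samples of each arm, then filtered posterior sampling is $\frac1{2(K+1)}$-BIC.*

KSG (§3.2) obtain $O(K^3\log K)$ samples per arm for this prior.

### 4.3. Combinatorial semi-bandits

Let each arm consist of at most $\mathfrak s$ atoms, and let the prior be arbitrary. Consider direct recommendations, and suppose $\varepsilon_0:=g(0)>0$.

**Corollary 4.** *If each atom has $\lambda\gtrsim\mathfrak sR^2\varepsilon_0^{-2}\log(2/\delta_0)$ warm-up samples, then Thompson Sampling is $(\varepsilon_0/2)$-BIC.*

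KSG (§4.2) have $\mathfrak s^2$ in place of $\mathfrak s$.

## 5. Lower Bounds on the Warm Start

Both results below use homogeneous agents and bandit feedback. The constant $c>0$ is absolute.

**Theorem 3 (General priors need both terms).** *Let $d\ge3$ and $0<\varepsilon\le2^{-13}$. In each case below there is a problem with $R=1$, $C_{\mathcal X}=\sqrt2$ and $g(\varepsilon)>0$ for which Thompson Sampling is not even $(-\varepsilon)$-BIC.*

1. *For any $\delta\in(0,\frac12]$: we have $\delta_0=\delta$, and the warm-up is non-adaptive with diversity $c\,\varepsilon^{-2}\log(1/\delta)$.*
2. *For any $T_0\ge d^2/\varepsilon^2$: we have $\delta_0=\frac12$, and the warm-up has length $T_0$ and diversity $c\,\varepsilon^{-2}d\log(1+T_0\varepsilon^2/d^2)$.*

Combine this with Theorem 1 and (2). Over problems with $\delta_0\ge\delta$ and warm-up length $T_0\ge d^2/\varepsilon^2$, the worst-case threshold is
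$$\Theta\Big(\varepsilon^{-2}\Big[\log\frac1\delta+d\log\Big(1+\frac{T_0\varepsilon^2}{d^2}\Big)\Big]\Big),$$
provided $T_0$ is long enough to contain the warm-up of case 1. The examples satisfy Assumption 1(b), so Theorem 2 fails without a condition on the prior.

**Theorem 4 (Linear bandits need $d^2/\alpha^2$).** *Let $d\ge3$ and $0<\alpha\le10^{-6}$. Let the prior be uniform on $\mathbb B$ and the noise standard Gaussian. There are an $\alpha$-separated set of unit arms and an adaptive warm-up with diversity $c\,d^2/\alpha^2$ after which Thompson Sampling is not BIC.*

**Remark 5.1.** Theorem 4 matches Corollary 1(2) in both $d$ and $\alpha$. We do not claim that cases 1 and 3 of that corollary, or the bounds in §4, are optimal.

## Appendix A. Standard facts used in the proofs

Let $\Phi$ be the standard normal distribution function. The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at the endpoints.

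**Fact 1 (Posterior sampling).** If $W$ is $\mathcal F_{t-1}$-measurable, then $(u_t,W)$ and $(u^*,W)$ have the same law.

**Fact 2 (Jensen).** For integrable $X$ and an event $A$ of positive probability, $\mathbb E[X\mid A]\le\log\big(\mathbb Ee^X/\mathbb P(A)\big)$.

**Fact 3 (Exponential supermartingale).** If each $w_s$ is determined by $\mathcal F_{s-1}$ and $a_s$, then
$$\mathbb E\Big[\exp\sum_{s\le T_0}\big(w_s\cdot\xi_s-R^2\|w_s\|^2/2\big)\,\Big|\,u^*\Big]\le1.$$

**Fact 4 (van Handel 2025, Theorem 1.1).** There is an absolute constant $c_0$ with the following property. Let $X$ be a centered random vector with $\mathbb P(|v\cdot X|>s)\le2e^{-s^2/2}$ for all unit $v$ and $s\ge0$. Then $\mathbb E\phi(X)\le\mathbb E\phi(c_0G)$ for every convex $\phi:\mathbb R^d\to\mathbb R$.

**Fact 5 (Bakry and Ledoux 1996; see also Caffarelli 2000).** Call a probability measure $\nu$ *$\tau^{-2}$-strongly log-concave* if its log-density plus $\|u\|^2/(2\tau^2)$ is concave. For such $\nu$, every Borel set $A$ and every $r>0$,
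$$\nu(A+r\mathbb B)\ge\Phi\big(\Phi^{-1}(\nu(A))+r/\tau\big).$$

**Fact 6 (Minkowski; see Bonnesen and Fenchel 1934).** The distance from the centroid of a convex body in $\mathbb R^d$ to a supporting hyperplane is at least $1/(d+1)$ times the width in the normal direction.

## Appendix B. Proof of Theorem 1

### B.1. Main proof

Fix $t>T_0$, a cell $S$ and a unit vector $b$. Put $B=1+H_\varepsilon+\Gamma$ and $\tau^2=2D/\lambda$.

Choose $\phi$ with $J(\phi)\le H_\varepsilon+1$, and let $L=\mathrm{Lip}(\phi)$. Convexity and Fact 2 give
$$\mathbb E[\phi(u^*+\varepsilon G)\mid u^*\in S]\ \ge\ \mathbb E_0[\phi(u^*)\mid u^*\in S]\ \ge\ -\log\frac{\mathbb E_0e^{-\phi(u^*)}}{\mathcal P_0(S)}.$$
Thus $J(\phi)\ge\varepsilon L$, so $L\le B/\varepsilon$. The same inequality holds for every admissible $\phi$, so $H_\varepsilon\ge0$ and $B\ge1$. With the theorem's constant set to $\max\{25,2c_0^2\}$, we have
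$$\tau^2\le\frac{2\varepsilon^2}{25B},\qquad c_0\tau\le\varepsilon.\tag{3}$$

Let $\hat u$ be the estimator from Lemma 2 below, and let $Z=\hat u-u^*$. We claim that for almost every $u$,
$$\big\|\mathbb E[Z\mid u^*=u]\big\|\le\varepsilon/2,\qquad \mathbb E[\phi(\hat u)\mid u^*=u]\le\mathbb E\phi(u+\varepsilon G)+\varepsilon L.\tag{4}$$

In scenarios 1 and 3, the bound (6) with $\Gamma=0$ shows that $Z/\tau$ is conditionally centered and meets the hypothesis of Fact 4. The function $s\mapsto\mathbb E\phi(u+sG)$ is even and convex, hence nondecreasing for $s\ge0$. So (4) follows from $c_0\tau\le\varepsilon$.

In scenario 2, the bound (7) and Jensen's inequality give $\mathbb E[\|Z\|^2\mid u^*]\le2\tau^2\Gamma\le\varepsilon^2/4$. Then (4) follows from $\phi(u+Z)\le\phi(u)+L\|Z\|$ and $\phi(u)\le\mathbb E\phi(u+\varepsilon G)$.

Write $u_t-u^*=(u_t-\hat u)+Z$. Fact 1 and (4) give
$$b\cdot\beta_t(S)=\mathbb E[b\cdot Z\mid u_t\in S]-\mathbb E[b\cdot Z\mid u^*\in S]\le\mathbb E[b\cdot Z\mid u_t\in S]+\varepsilon/2.\tag{5}$$

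Set $\theta=4B/\varepsilon$ and $X=\theta\,b\cdot Z-\phi(\hat u)$. Condition on $u^*=u$, and take a subgradient $v$ of $\phi$ at $u$. Then $\|v\|\le L$ and $X\le(\theta b-v)\cdot Z-\phi(u)$. Applying (6) and integrating over $u$,
$$\mathbb Ee^X\le\exp\big(\Gamma+\tau^2(\theta+L)^2/2\big)\,\mathbb E_0e^{-\phi(u^*)}.$$
By Fact 1, $\mathbb E[\phi(\hat u)\mid u_t\in S]=\mathbb E[\phi(\hat u)\mid u^*\in S]$, and (4) bounds the latter. Fact 2, applied to the event $\{u_t\in S\}$, now yields
$$\theta\,\mathbb E[b\cdot Z\mid u_t\in S]\le J(\phi)+\Gamma+\frac{\tau^2(\theta+L)^2}{2}\le B+\frac{25\tau^2B^2}{2\varepsilon^2}\le2B.$$
The last step uses (3). Hence $\mathbb E[b\cdot Z\mid u_t\in S]\le\varepsilon/2$, and (5) gives $b\cdot\beta_t(S)\le\varepsilon$. Since $b$ was arbitrary, (1) completes the proof. ∎

### B.2. Auxiliary result

**Lemma 2.** *Let $\tau^2=2D/\lambda$. In each scenario there is a function $\hat u$ of the warm-up data whose error $Z=\hat u-u^*$ satisfies*
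$$\mathbb E[e^{v\cdot Z}\mid u^*]\le e^{\Gamma+\tau^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d.\tag{6}$$
*In scenario 2, moreover,*
$$\mathbb E\big[e^{\|Z\|^2/(2\tau^2)}\mid u^*\big]\le e^\Gamma.\tag{7}$$

*Proof.* In scenarios 1 and 2, take $\hat u=V^{-1}\sum_{s\le T_0}a_sy_s$. Then $Z=V^{-1}W$, where $W=\sum_{s\le T_0}a_s(a_s\cdot\xi_s)$.

*Scenario 1.* Here $V$ is known before round 1. Apply Fact 3 with $w_s=(v^\top V^{-1}a_s)a_s$. These vectors satisfy
$$\sum_s w_s\cdot\xi_s=v\cdot Z,\qquad R^2\sum_s\|w_s\|^2\le D\,v^\top V^{-1}v\le D\|v\|^2/\lambda.$$

*Scenario 2.* We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). Fact 3 with $w_s=(v\cdot a_s)a_s/D$ gives
$$\mathbb E\big[\exp\big((v\cdot W-v^\top Vv/2)/D\big)\mid u^*\big]\le1.$$
Averaging over $v\sim N(0,(D/\lambda)I)$ yields
$$\mathbb E\Big[\det(I+V/\lambda)^{-1/2}\exp\Big(\frac{W^\top(V+\lambda I)^{-1}W}{2D}\Big)\,\Big|\,u^*\Big]\le1.$$
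Since $\operatorname{tr}V\le C_{\mathcal X}^2T_0$, the AM–GM inequality gives $\det(I+V/\lambda)^{1/2}\le e^\Gamma$. Since $V\succeq\lambda I$,
$$W^\top(V+\lambda I)^{-1}W=Z^\top V^2(V+\lambda I)^{-1}Z\ge\lambda\|Z\|^2/2.$$
This proves (7). Then (6) follows from $v\cdot Z\le\|Z\|^2/(2\tau^2)+\tau^2\|v\|^2/2$.

*Scenario 3.* Let $\hat u_j$ be the average of the first $N=\lceil\lambda\rceil$ observations of atom $j$. Put $w_{s,j}=v_j/N$ if round $s$ supplies one of these observations, and $w_{s,j}=0$ otherwise. Then $\sum_sw_s\cdot\xi_s=v\cdot Z$ and $\sum_s\|w_s\|^2=\|v\|^2/N$ almost surely. Fact 3 gives (6). ∎

## Appendix C. Proof of Theorem 2

### C.1. Main proof

Let $\nu$ be the posterior in round $t$. Arm choices depend on $u^*$ only through the history, so $\nu$ has density proportional to $f(u)\prod_{s<t}p_{a_s}(y_s\mid a_s\cdot u)$. Up to a constant, its log-density plus $\|u\|^2/(2\tau^2)$ equals
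$$\Big[\log f(u)-\frac{\kappa\|u\|^2}2\Big]+\sum_{s<t}\Big[\log p_{a_s}(y_s\mid a_s\cdot u)+\frac{(a_s\cdot u)^2}{2\sigma^2}\Big]-\frac{u^\top\big(\sum_{s<t}a_sa_s^\top-\lambda I\big)u}{2\sigma^2}.$$
This is a sum of concave functions. So $\nu$ is almost surely $\tau^{-2}$-strongly log-concave, however the data was collected.

Given the history, $u_t$ and $u^*$ are independent with law $\nu$. For a unit vector $b$, Lemma 3 below therefore gives
$$\mathcal P_0(S)\;b\cdot\beta_t(S)=\mathbb E\big[\mathrm{Cov}_\nu(b\cdot u,\mathbf 1_S)\big]\le\tau\,\mathbb E\,\mathcal I(\nu(S))\le\tau^2\,\mathbb E\,\nu^+(S),\tag{8}$$
where $\nu^+(S)=\liminf_{r\downarrow0}\nu((S+r\mathbb B)\setminus S)/r$.

The average of the posterior is the prior. Fatou's lemma thus gives $\mathbb E\,\nu^+(S)\le\mathcal P_0(S)h(S)$, which proves the first bound.

For the second bound, let $\delta=\mathcal P_0(S)$. Concavity gives $\mathbb E\,\mathcal I(\nu(S))\le\mathcal I(\delta)$. By Fact 2,
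$$\frac{\mathcal I(\delta)}\delta=\mathbb E[G_1\mid G_1\ge-\Phi^{-1}(\delta)]\le\inf_{\theta>0}\Big(\frac\theta2+\frac{\log(1/\delta)}\theta\Big)=\sqrt{2\log(1/\delta)}.$$
The BIC claim follows from (1). ∎

### C.2. Auxiliary result

**Lemma 3.** *If $\nu$ is $\tau^{-2}$-strongly log-concave, $S$ is Borel and $\|b\|=1$, then*
$$|\mathrm{Cov}_\nu(b\cdot u,\mathbf 1_S)|\le\tau\,\mathcal I(\nu(S))\le\tau^2\nu^+(S).$$

*Proof.* We may assume $p=\nu(S)\in(0,1)$. The second inequality is Fact 5 in the limit $r\downarrow0$.

For the first, let $F$ be the distribution function of $b\cdot u$, and put $q=F^{-1}\circ\Phi$. Then $q(G_1)$ has the law of $b\cdot u$. Fact 5, applied to half-spaces, shows that $q$ is $\tau$-Lipschitz. Among sets of measure $p$, an upper level set of $b\cdot u$ maximizes the covariance. Hence, with $A=\{G_1\ge-\Phi^{-1}(p)\}$,
$$\mathrm{Cov}_\nu(b\cdot u,\mathbf 1_S)\le\mathrm{Cov}(q(G_1),\mathbf 1_A)\le\tau\,\mathrm{Cov}(G_1,\mathbf 1_A)=\tau\,\mathcal I(p).$$
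The middle step holds because $\tau G_1-q(G_1)$ and $\mathbf 1_A$ are both nondecreasing in $G_1$, so their covariance is nonnegative. Replacing $b$ by $-b$ gives the absolute value. ∎

## Appendix D. Proof of Theorem 3

### D.1. Main proof

**The problem.** Let $k=d-2$, index the coordinates by $0,\dots,k+1$, and put $\gamma=2^{12}\varepsilon\le\frac12$. The prior mixes two states:
$$\text{state 1: }u^*=(\gamma,0,\dots,0,2),\qquad\text{state 2: }u^*=(0,\vartheta_1,\dots,\vartheta_k,2),$$
with $\vartheta_j\in[-1,1]$ specified below. There are two main arms, with standard Gaussian reward noise:
$$x_1=e_0+e_{k+1},\qquad x_2=(1+\gamma/2-\varepsilon)\,e_{k+1}.$$
The other arms are *probes*, with $\pm1$ rewards. They are $e_0,\dots,e_k$ and the finitely many vectors $e_j+(\mu/\gamma)e_0$, with $1\le j\le k$ and $|\mu|\le\gamma$, that the warm-up may use.

All arms have norm in $[1,\sqrt2]$. Taking $\xi_t=a_t(y_t-a_t\cdot u^*)/\|a_t\|^2$ verifies the noise condition with $R=1$.

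In state $i$ the best arm is $x_i$, so Thompson Sampling uses two messages. Arm 1 beats arm 2 by $2\varepsilon$ in state 1, and loses by $\gamma-2\varepsilon$ in state 2. Both beat every probe by at least 1. Since $\|x_1-x_2\|<2$, we have $g(\varepsilon)>0$.

Let $p$ be the posterior probability of state 1 after the warm-up. In round $t=T_0+1$,
$$\pi:=\mathbb P(\text{state 2}\mid M_t=1)=\frac{\mathbb E[p(1-p)]}{\mathbb Ep}=\mathbb E[1-p\mid\text{state 1}],$$
$$\mathbb E[(x_1-x_2)\cdot u^*\mid M_t=1]=2\varepsilon-\gamma\pi.$$
It suffices to show $\pi\ge2^{-10}$, since the last expression is then at most $-2\varepsilon$. Pulls of $x_2$ carry no information, so they can pad a warm-up to any greater length.

**Case 1.** Give state 1 probability $\delta$, and set all $\vartheta_j=0$. Pull each of $e_0,\dots,e_k,x_2$ exactly $n=\lfloor\log(1/\delta)/(2\gamma^2)\rfloor\ge1$ times. This warm-up has diversity $n$.

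The likelihood ratio $\Lambda$ of state 1 to state 2 satisfies
$$\mathbb E[\Lambda\mid\text{state 1}]=(1+\gamma^2)^n\le\delta^{-1/2}.$$
Since $p=\delta\Lambda/(\delta\Lambda+1-\delta)$ is increasing and concave in $\Lambda$,
$$1-\pi\le\frac{\sqrt\delta}{\sqrt\delta+1-\delta}<0.6.$$

**Case 2.** Make the two states equally likely. Put
$$N=\lceil2^{11}k/\gamma^2\rceil,\qquad n=\lfloor T_0/(3d)\rfloor.$$
Then $N\le2^{-12}d/\varepsilon^2$ and $n\ge T_0/(6d)$, so $n/(3N)\ge T_0\varepsilon^2/d^2\ge1$. Let the variables $(1+\vartheta_j)/2$ be independent with law $\mathrm{Beta}(N/2,N/2)$.

The first phase has one block of $2n$ pulls for each $j\in\{1,\dots,k\}$. For $0\le s<2n$, define
$$\mu_{j,s}=\frac{\text{sum of the first $s$ rewards in block }j}{N+s}.$$
Pull number $s+1$ of block $j$ uses the probe $e_j+(\mu_{j,s}/\gamma)e_0$. If $|\mu_{j,s}|>\gamma$, the phase is aborted instead.

In state 1, the next reward has mean $\mu_{j,s}$ by construction. In state 2, its mean given the past is the posterior mean of $\vartheta_j$, which also equals $\mu_{j,s}$. The rewards are binary, so *the first phase has exactly the same law in both states*. It is the law of $k$ independent Pólya urns, run until the abort.

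Let $\mathcal E$ be the event that the phase finishes and
$$\sum_j\max_{s<2n}\mu_{j,s}^2\le\gamma^2,\qquad X:=\sum_j\sum_{s<n}(\mu_{j,s+n}-\mu_{j,s})^2\ge\frac k4\log\Big(1+\frac n{3N}\Big).\tag{9}$$
If $\mathcal E$ fails, pull each of $e_0,\dots,e_k$ another $n$ times. In either case, spend all remaining rounds on $x_2$. There are at least $n$ such rounds.

On $\mathcal E$ we have $p=\frac12$. Lemma 4 below then gives $\pi\ge\mathbb P(\mathcal E)/2\ge2^{-10}$.

It remains to check the diversity. Off $\mathcal E$, we have $V\succeq nI$. On $\mathcal E$, the last coordinate forms a separate block of $V$, with entry at least $n$. For a unit vector $z$ supported on the other coordinates,
$$z^\top Vz=\sum_j\sum_{s<2n}(z_j+z_0\mu_{j,s}/\gamma)^2\ge\max\Big\{\frac{z_0^2X}{2\gamma^2},\ n(1-3z_0^2)\Big\}.$$
The first bound pairs $s$ with $s+n$ and uses $a^2+b^2\ge(a-b)^2/2$. The second uses $(a+b)^2\ge a^2/2-b^2$ and the first condition in (9).

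Splitting into the cases $z_0^2\ge\frac14$ and $z_0^2<\frac14$, we find that on every history
$$\lambda_{\min}(V)\ge\min\Big\{\frac{k}{32\gamma^2}\log\Big(1+\frac n{3N}\Big),\ \frac n4\Big\}.$$
The first term is the smaller, because $\log(1+x)\le x$ and $N\ge k/\gamma^2$. It is at least $c\,\varepsilon^{-2}d\log(1+T_0\varepsilon^2/d^2)$. ∎

### D.2. Auxiliary result

**Lemma 4.** $\mathbb P(\mathcal E)\ge2^{-9}$.

*Proof.* The first condition in (9) rules out an abort, so we may compute with urns that are never aborted. Drop the index $j$. The process $\mu_s$ is a martingale with increments $(y_{s+1}-\mu_s)/(N+s+1)$. Since $\mathbb E\vartheta^2=1/(N+1)$,
$$\mathbb E\mu_s^2=\frac{s+s(s-1)/(N+1)}{(N+s)^2}=\frac1{N+1}\Big(1-\frac N{N+s}\Big).$$
By Doob's $L^2$ inequality and Markov's inequality, the first condition in (9) fails with probability at most $4k/(N\gamma^2)\le2^{-9}$.

Put $v_s=\frac1{N+s}-\frac1{N+s+n}$ and $A=\sum_{s<n}v_s$. Orthogonality of martingale increments gives
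$$\mathbb E(\mu_{s+n}-\mu_s)^2=\tfrac N{N+1}v_s\ge v_s/2.$$
By the Azuma–Hoeffding inequality, $\mu_{s+n}-\mu_s$ is sub-Gaussian with variance proxy $\sum_{i=s+1}^{s+n}(N+i)^{-2}\le v_s$. Its fourth moment is therefore at most $16v_s^2$.

It follows that $\mathbb EX\ge kA/2$ and, by the triangle inequality in $L^2$, that $(\mathbb EX^2)^{1/2}\le4kA$. The Paley–Zygmund inequality gives $\mathbb P(X\ge kA/4)\ge2^{-8}$.

Finally, $v_s$ decreases in $s$ and $n\ge N$, so
$$A\ge\int_0^nv_s\,ds=\log\Big(1+\frac{n^2}{N(N+2n)}\Big)\ge\log\Big(1+\frac n{3N}\Big).$$
Hence $\mathbb P(\mathcal E)\ge2^{-8}-2^{-9}$. ∎

## Appendix E. Proof of Theorem 4

### E.1. Main proof

Take the arms, the cell $S$ and the direction $b$ from Lemma 5 below. Write $z=b\cdot u^*$, and let $w$ be the projection of $u^*$ on $b^\perp$. Put $n=\lfloor(d/(10^5\alpha))^2\rfloor$ and $\tau=n^{-1/2}$. Then $\tau\ge10^5\alpha/d$ and $\tau^2\le1/d$.

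For an integer $N\ge n$, the warm-up has three steps.

1. Pull $f_1=-b$ exactly $n$ times. Let $Y$ be minus the average reward, so that $Y$ is normal with mean $z$ and variance $\tau^2$ given $u^*$.
2. Pull each of $f_2,\dots,f_d$ exactly $N$ times.
3. Make $N$ more pulls, of $f_2$ if $Y\le-\tau$ and of $f_1$ otherwise.

This warm-up has diversity $n$. Let $\hat z_N$ be the posterior mean of $z$ afterwards. In round $t=T_0+1$, conditional independence and Fact 1 give
$$\mathbb E[z\mid u_t\in S]=\mathbb E[\hat z_N\mid u^*\in S].$$
We show that this is negative for large $N$. An agent recommended $e_1$ then strictly prefers $x'$.

Couple all values of $N$ by drawing the rewards of each step from fixed infinite sequences. The information increases with $N$. In the limit it reveals $w$, and it reveals $z$ when $Y>-\tau$. By martingale convergence, $\hat z_N$ converges in $L^1$ to
$$\hat z=z\,\mathbf 1\{Y>-\tau\}+\mathbb E[z\mid w,Y]\,\mathbf 1\{Y\le-\tau\}.$$

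Given $(w,Y)$, the variable $z$ is normal with mean $Y$ and variance $\tau^2$, conditioned on $[-\ell,\ell]$, where $\ell=\sqrt{1-\|w\|^2}$. Pairing $z$ with $-z$ shows that, for $Y\le-\tau$,
$$\mathbb E[z\mid w,Y]=-\mathbb E\big[|z|\tanh(|Yz|/\tau^2)\mid w,Y\big]\le0.$$

Suppose also that $\ell\ge\tau$. The conditional density of $|z|$ is proportional to $e^{-s^2/(2\tau^2)}\cosh(Ys/\tau^2)$ on $[0,\ell]$. For $s\in[0,\tau/2]$, its value at $s+\tau/2$ is at least $e^{-1/2}$ times its value at $s$. Thus $|z|\ge\tau/2$ with conditional probability at least $\frac13$, and
$$\mathbb E[z\mid w,Y]\le-\frac\tau6\tanh\frac12\le-\frac\tau{15}.$$

Now condition on $u^*\in S$, where $z\ge0$. Markov's inequality and Lemma 5 give $z\le\tau$ with probability at least $\frac34$. Because $S$ is a cone intersected with $\mathbb B$, the event $\|u^*\|^2\le1-\tau^2$ has probability $(1-\tau^2)^{d/2}\ge\frac12$. This event implies $\ell\ge\tau$.

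Both events hold with probability at least $\frac14$. Given them, $Y\le-\tau$ with probability at least $\Phi(-2)>\frac1{50}$. Therefore
$$\mathbb E[\hat z\mid u^*\in S]\le\frac{10\alpha}d-\frac\tau{3000}<0.$$
By $L^1$ convergence, $\mathbb E[\hat z_N\mid u^*\in S]<0$ for large $N$. ∎

### E.2. Auxiliary result

**Lemma 5.** *There is an $\alpha$-separated set of unit arms containing $e_1$ and an arm $x'$ with the following properties. Write $b=(e_1-x')/\|e_1-x'\|$, and let $S$ be the cell of $e_1$. The arms include an orthonormal basis $f_1=-b,f_2,\dots,f_d$, and*
$$\mathbb E_0[b\cdot u^*\mid u^*\in S]\le10\alpha/d.$$

*Proof.* Let $\Omega$ be a maximal $1$-separated subset of the unit sphere of $\mathrm{span}(e_3,\dots,e_d)$. By maximality, $\max_{\omega\in\Omega}\omega\cdot y\ge\|y\|/2$ on this subspace.

Define the acute angle $\psi$ by $\sin\psi=\sqrt2\alpha$, and put $\eta=\tan(\psi/2)\le\alpha$. Take the arms $e_1$ and
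$$x_v=\cos\psi\;e_1+\sin\psi\;v,\qquad v\in\{-e_2\}\cup\{(e_2+\omega)/\sqrt2:\omega\in\Omega\}.$$
These are $\alpha$-separated and lie within $2\alpha$ of $e_1$. Let $x'=x_{-e_2}$, so that $b=\sin(\psi/2)e_1+\cos(\psi/2)e_2$.

Arm $e_1$ is at least as good as $x_v$ exactly when $v\cdot u\le\eta u_1$. These inequalities define the cone $\{u_1(1,\eta p):u_1\ge0,\ p\in P\}$, where
$$P=\big\{(q,y)\in\mathbb R\times\mathbb R^{d-2}:\ q\ge-1,\ \ q+\max_\omega\omega\cdot y\le\sqrt2\big\}.$$
The set $P$ is a pyramid with apex $p^*=(\sqrt2,0)$ and base in $\{q=-1\}$. On it, $\|p\|\le5$ and $\|p-p^*\|\le6$.

Complete $f_1=-b$ to an orthonormal basis, choosing signs so that $f_j\cdot e_1\le0$, and add these arms. They are at distance at least $\sqrt2$ from $e_1$, so separation is preserved. On the cone, $f_j\cdot u\le5\eta u_1\le u_1$. So, up to a null set, $S$ is the cone intersected with $\mathbb B$. On $S$,
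$$b\cdot u=\cos(\psi/2)\,\eta\,u_1(1+q)\le\alpha(1+q).$$

Given $u^*\in S$, the point $p$ has density proportional to $(1+\eta^2\|p\|^2)^{-d/2}$ on $P$. Write $p=p^*+s(p_0-p^*)$, with $p_0$ in the base and $s\in[0,1]$. Given $p_0$, the density of $s$ is proportional to $s^{d-2}(1+\eta^2\|p\|^2)^{-d/2}$. Its logarithmic derivative is at least
$$d-2-30\alpha^2d\ge d/4.$$
Hence $1-s$ is stochastically dominated by an exponential variable of mean $4/d$. Since $1+q=(1+\sqrt2)(1-s)$, the conditional mean of $1+q$ is at most $10/d$. ∎

## Appendix F. Proofs of corollaries

### F.1. Proof of Lemma 1

We may replace $S$ by its closure. Translate so that $\rho\mathbb B\subset S$. By convexity, $S+r\mathbb B\subset(1+r/\rho)S$, so
$$\mathrm{vol}(S+r\mathbb B)\le e^{dr/\rho}\,\mathrm{vol}(S).\tag{10}$$
Letting $r\downarrow0$ gives $\mathrm{area}(\partial S)\le(d/\rho)\mathrm{vol}(S)$ and $h(S)\le d/\rho$.

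Take $\phi=L\operatorname{dist}(\cdot,S)$ with $L=2d/\rho$. This function is convex and $L$-Lipschitz. By (10),
$$\mathbb E_0e^{-\phi(u^*)}=\int_0^\infty Le^{-Lr}\,\mathcal P_0(S+r\mathbb B)\,dr\le2\mathcal P_0(S).$$

Let $F_s(u)=\mathbb E\operatorname{dist}(u+\sqrt s\,G,S)$. For $s>0$, this function is smooth, satisfies $\|\nabla F_s\|\le1$, and solves $\partial_sF_s=\frac12\operatorname{div}\nabla F_s$. The divergence theorem gives
$$\frac{\mathrm d}{\mathrm ds}\int_SF_s\le\frac12\mathrm{area}(\partial S)\le\frac d{2\rho}\mathrm{vol}(S).$$
Since $F_0=0$ on $S$, integrating up to $s=\varepsilon^2$ gives $\mathbb E[\phi(u^*+\varepsilon G)\mid u^*\in S]\le(\varepsilon d/\rho)^2$. Therefore
$$J(\phi)\le\log2+(\varepsilon d/\rho)^2+2\varepsilon d/\rho\le(1+\varepsilon d/\rho)^2.$$

Finally, $S$ has width at least $2\rho$ in every direction. The last claim follows from Fact 6 and $2/(d+1)\ge1/d$. ∎

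### F.2. Proof of Corollary 1

As in Sellke (2023, Corollary 3.3), we have $(x_i-x_j)\cdot x_i\ge\frac\alpha2\|x_i-x_j\|$. So arm $i$ is optimal throughout $x_i+\frac\alpha2\mathbb B$. Scaling by $r/2$ shows that the closure of its convex cell contains a ball of radius $\rho=r\alpha/4$.

Take $\varepsilon=\rho/(2d)$. Lemma 1 gives
$$g(\varepsilon)\ge\frac{\rho\alpha}{2d}=\frac{r\alpha^2}{8d},\qquad H_\varepsilon\le\frac94,\qquad\frac h\varepsilon\le\frac{32d^2}{(r\alpha)^2}.$$
Case 1 follows from Theorem 1(1), and case 2 from Theorem 2 with $\kappa=0$. Case 3 follows from Theorem 1(2), because $T_0\ge d\lambda$ forces $\Gamma\ge\frac d2\log2$. ∎

### F.3. Proof of Corollary 2

The cell of $m$ is convex up to its boundary, and lies in $m+\varepsilon\mathbb B$ by maximality. Hence $\Delta_{i,j}(x,m)\ge-2\varepsilon$ for the recommended arm $i$, and $g(\varepsilon)\ge-4\varepsilon$.

By separation, the closure of the cell contains $(1-\frac\varepsilon4)m+\frac\varepsilon4\mathbb B$. Lemma 1 gives $h\le4d/\varepsilon$. Apply Theorem 2 with $\kappa=0$. ∎

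### F.4. Proof of Corollary 3

The posterior is a product of one-dimensional $\tau^{-2}$-strongly log-concave measures, with $\tau^{-2}=8K(K+1)$. Fix a ranking cell $S$, so that $\mathcal P_0(S)=1/K!$, and fix a coordinate $i$.

Use the identity in (8) with $b=e_i$. By independence, the covariance is the average over the other coordinates of the covariance in coordinate $i$. Applying Lemma 3 in dimension one, and then Fatou's lemma, gives
$$\frac{|e_i\cdot\beta_t(S)|}{K!}\le\tau^2\liminf_{r\downarrow0}\frac{\mathcal P_0\big((S+[-r,r]e_i)\setminus S\big)}r\le\frac{2\tau^2}{(K-1)!}.$$
The last step holds because each section of $S$ in direction $e_i$ is an interval, which is empty unless the other $K-1$ coordinates are correctly ordered.

So each coordinate of the drift is at most $2K\tau^2=\frac1{4(K+1)}$ in absolute value. The uniform order statistics have means $\frac1{K+1},\dots,\frac K{K+1}$, so every relevant $\Delta_{i,j}$ is at least $\frac1{K+1}$. The claim follows from (1). ∎

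### F.5. Proof of Corollary 4

Any two arms satisfy $\|x_i-x_j\|\le\sqrt{2\mathfrak s}$. With $\varepsilon=\varepsilon_0/(2\sqrt{2\mathfrak s})$, we therefore have $g(\varepsilon)\ge\varepsilon_0/2$. Apply Theorem 1(3) and (2). ∎
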